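# How many segments does a local bandwidth function need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies local linear regression with a piecewise constant bandwidth function, and asks how the smallest possible mean squared error depends on the number $B$ of segments. The design is equally spaced, the errors are Gaussian, the kernel is compactly supported and regular, and the curve has a Lipschitz derivative. For the lower bounds the curve must also be strongly convex or concave on an interval four times as long as the largest permitted bandwidth. Up to an additive term $1/n$, the exact order of the error is found for every $B$. It stays at $n^{-4/5}$ until $B$ reaches $n^{1/5}$. Over the main range that follows, it is $n^{-4/5}(n^{1/5}/B)^{2\theta/(3-2\theta)}$, where $\theta$ is a persistence exponent of the kernel. If the break points may depend on the curve but not on the noise, the exponent drops to $2\theta/3$. Given a sufficiently accurate pilot estimate, these orders are attained by data-driven rules. With the triangular kernel and a piecewise constant second derivative having a known number of well separated jumps, order $n^{48/55}$ segments are necessary and sufficient for the minimax rate $1/n$.

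**AMS 2000 subject classifications:** Primary 62G08; secondary 60G15.

**Keywords and phrases:** Bandwidth function, break points, local linear regression, persistence probability.

## 1. Introduction

A convenient way to let the bandwidth of a local linear smoother vary is to cut the domain into segments and use one bandwidth on each. Fan and Gijbels (1995) use segments fixed in advance. Aue, Lee and Wang (2012) let the data decide, and place the break points so that the second derivative of the curve $f$ is nearly constant between them. Such methods raise two questions. What can be gained from additional segments, and what can be gained from letting the data place them? The goal of this paper is to answer both for all selection rules at once.

Earlier work on local bandwidths mostly measures success against a deterministic benchmark. One benchmark is the asymptotically optimal bandwidth, whose mean squared error has order $n^{-4/5}$; see Fan and Gijbels (1996) and Hall, Marron and Titterington (1995). Another is the local balance of bias and variance, as in Lepski, Mammen and Spokoiny (1997) and Chatterjee, Goswami and Mukherjee (2024). In density estimation, Terrell and Scott (1992) found that varying the bandwidth with location is of little help in one dimension, while Sain and Scott (2002) pointed out that at some locations a suitable bandwidth removes the bias. The closest work is that of Devroye and Lugosi (2000). They showed that, for some densities, the best unrestricted bandwidth function is so accurate that no data-driven choice comes within a constant factor of it. We know of no result giving the attainable error as a function of the number of segments.

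The present analysis starts from the fact that a data-dependent bandwidth can balance the bias against the realized noise. At a fixed location the estimation error is a continuous function of the bandwidth, and usually it has a zero. A bandwidth at which the error vanishes remains useful over a stretch of neighboring locations, and the larger the bandwidth, the longer the stretch. Segments are therefore consumed mainly at those rare locations where all zeros occur at small bandwidths. Their frequency is a persistence probability, and accounting for them leads to the rates in the abstract.

The rates have two consequences for segmentation methods. First, no step function with $O(n^{1/5})$ segments improves on the order $n^{-4/5}$ under our curvature condition, even if $f$ is known. Second, over a wide range of larger budgets, every segmentation determined by $f$ alone is worse by a power of $n$ than one that follows the noise. This applies in particular to any segmentation of the true second derivative.

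Section 2 sets up the problem and Section 3 states the results. Examples are worked out in Section 4, and limitations are discussed in Section 5. All proofs are in the two appendices.

## 2. Piecewise constant bandwidth functions

### 2.1. Background

Let
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
with independent standard normal $\epsilon_i$. The local linear estimate $\hat f_h(x_i)$ is the intercept $\alpha$ in the minimizer of
$$\sum_k\{y_k-\alpha-\alpha'(x_k-x_i)\}^2K\{(x_k-x_i)/h\}.$$
At a design point this intercept is unique for every $h>0$.

Throughout, $K$ is a symmetric probability density that is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation. The triangular, Epanechnikov, biweight and tricube kernels qualify. Bandwidths lie in $(0,\bar h]$ for a fixed $\bar h\le1/4$. Two conditions on the curve will be used.

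**(F1)** The derivative $f'$ is Lipschitz with constant $M$.

**(F2)** On some subinterval of $[0,1]$ of length $4\bar h$, either $f''\ge m$ almost everywhere or $f''\le-m$ almost everywhere, where $m>0$.

Every nonlinear curve with continuous derivative and piecewise constant second derivative satisfies both conditions once $\bar h$ is small enough.

### 2.2. The ideal risk

Let $\mathcal H_B$ consist of the vectors $\boldsymbol h\in(0,\bar h]^n$ that are constant on each of at most $B$ runs of consecutive indices. These runs are the segments. Put
$$\mathrm{MSE}(\boldsymbol h)=\frac1n\sum_{i=1}^n\{\hat f_{h_i}(x_i)-f(x_i)\}^2,\qquad R_n(B)=E\inf_{\boldsymbol h\in\mathcal H_B}\mathrm{MSE}(\boldsymbol h).$$
No rule with values in $\mathcal H_B$ has risk below $R_n(B)$.

To isolate the role of the break points, fix a nonrandom partition into at most $B$ segments, and take the expected infimum over the bandwidths only. Let $R_n^0(B)$ be the minimum of this quantity over all such partitions. The minimizing partition may depend on $f$.

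### 2.3. The persistence exponent

With $W$ a Gaussian white noise on $\mathbb R$, define the stationary process
$$Z(s)=e^{-s/2}\int K(ue^{-s})\,dW(u).$$
It describes standardized smoothed noise as a function of the log bandwidth. Its persistence exponent is
$$\theta=-\lim_{T\to\infty}T^{-1}\log P\{Z\ge0\text{ on }[0,T]\}.$$
Lemma A.2 shows that the limit exists and lies in $(0,1/2]$.

Such exponents are studied by Sinai (1992), Dembo and Mukherjee (2015) and Feldheim, Feldheim and Mukherjee (2021). The conditioned process is studied, in a different regime, by Feldheim, Feldheim and Muirhead (2026). We need estimates that are accurate up to constant factors, and derive them in Appendix A.

### 2.4. A data-driven rule

Given a pilot estimate $\tilde f$, choose
$$\hat{\boldsymbol h}\in\arg\min_{\boldsymbol h\in\mathcal H_B}\sum_{i=1}^n\{\hat f_{h_i}(x_i)-\tilde f(x_i)\}^2.\tag{1}$$
The criterion is additive over segments, so the break points can be found by dynamic programming. Tuning a smoother against a more accurate pilot is the idea behind the double kernel method of Devroye (1989).

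## 3. Theoretical properties

Write $N=n^{4/5}$ and
$$B_1=n^{1/5},\qquad B_2=nN^{-2\theta/3},\qquad B_3=nN^{-\theta(2-\theta)/(3-\theta)}.$$
Define the continuous nonincreasing function
$$\psi_n(B)=\begin{cases}N^{-1},&B\le B_1,\\ N^{-1}(B_1/B)^{2\theta/(3-2\theta)},&B_1\le B\le B_2,\\ N^{-3}(n/B)^{(3-\theta)/\theta},&B_2\le B\le B_3,\\ N^{-1-\theta},&B\ge B_3.\end{cases}$$
Below, $c$ and $C$ are positive constants that depend only on $K,\sigma,M,m$ and $\bar h$, and $n$ is sufficiently large.

**Theorem 3.1.** *Under (F1), $R_n(B)\le C\{\psi_n(B)+n^{-1}\}$ for all $1\le B\le n$. If (F2) also holds, then $R_n(B)\ge c\,\psi_n(B)$ for all $1\le B\le n$.*

**Theorem 3.2.** *Let $B_1\le B\le\bar hn/4$ and $\psi_n^0(B)=N^{-1}(B_1/B)^{2\theta/3}$. Under (F1), $R_n^0(B)\le C\{\psi_n^0(B)+n^{-1}\}$, and a partition that does not depend on $f$ achieves this bound. If (F2) also holds, then $R_n^0(B)\ge c\,\psi_n^0(B)$.*

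The exponents have the following informal explanation. Measure the bandwidth $H$ and the segment length $L$ in numbers of design points. If the error vanishes at one point of a segment, its square is about $L^2/H^3$ at the others. This beats the usual $1/N$ only when $H$ exceeds $(L^2N)^{1/3}$. The chance of finding no zero between that bandwidth and $N$ is about $(L/N)^{2\theta/3}$, and taking $L=n/B$ gives Theorem 3.2.

Free break points allow short segments to be used only where they are needed. Then $B$ is about $(n/L)(L/N)^{2\theta/3}$, which gives the second line of $\psi_n$. The third line takes over when the shortest segments are single points.

The ideal risk presumes knowledge of $f$. The next result shows that a pilot estimate can replace this knowledge.

**Theorem 3.3.** *Let $\mathcal F$ be a class of curves that satisfy (F1) with a common $M$, at least one of which satisfies (F2). Let $r_n$ be the minimax mean squared error at the design points over $\mathcal F$, among all estimators, and suppose that $\liminf nr_n>0$. Then, uniformly in $1\le B\le n$,*
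$$\inf_{\hat{\boldsymbol h}}\sup_{f\in\mathcal F}E\,\mathrm{MSE}(\hat{\boldsymbol h})\asymp\psi_n(B)+r_n,$$
*where the infimum is over data-driven rules with values in $\mathcal H_B$. Rule (1) with a rate-optimal pilot attains this order. For partitions fixed in advance and $B$ as in Theorem 3.2, the order is $\psi_n^0(B)+r_n$.*

## 4. Examples

### 4.1. The triangular kernel

For $K(u)=(1-|u|)_+$ the process $Z$ is a rescaled integrated Brownian motion, and $\theta=1/4$; see Section B.4. Hence $\psi_n^0(B)=n^{-4/5}(n^{1/5}/B)^{1/6}$, and $\psi_n$ is as follows.

| Number of segments | $\psi_n(B)$ |
|---|---|
| $B\le n^{1/5}$ | $n^{-4/5}$ |
| $n^{1/5}\le B\le n^{13/15}$ | $n^{-4/5}(n^{1/5}/B)^{1/5}$ |
| $n^{13/15}\le B\le n^{48/55}$ | $n^{-12/5}(n/B)^{11}$ |
| $B\ge n^{48/55}$ | $n^{-1}$ |

Consider, for instance, the curves whose derivatives of orders zero to four are bounded by $M$. The minimax rate for this class is $n^{-8/9}$ (see Tsybakov, 2009). Local linear regression needs order $n^{29/45}$ data-chosen segments to attain it, and order $n^{11/15}$ segments if they are fixed in advance.

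### 4.2. Piecewise constant second derivatives

The theory in Aue, Lee and Wang (2012) concerns curves of the form
$$f(x)=a_0+a_1x+a_2x^2+\sum_{j=1}^{B^0}c_j(x-\lambda_j)_+^2$$
with $B^0$ known. Set $\lambda_0=0$ and $\lambda_{B^0+1}=1$, and fix $0<\delta<\min\{M,1/(B^0+1)\}$. Let $\mathcal Q$ be the class of these curves with $|a_k|\le M$, $\delta\le|c_j|\le M$ and $\lambda_j-\lambda_{j-1}\ge\delta$.

**Corollary 4.1.** *For the triangular kernel, the minimax risk over $\mathcal Q$ of data-driven rules with at most $B$ segments has the order shown in the table. In particular, it is $O(1/n)$ if and only if $\liminf B/n^{48/55}>0$.*

Here the second derivative has only $B^0+1$ pieces, and a least squares fit converges at the parametric rate. A bandwidth function needs polynomially many pieces to pass that accuracy on to the local linear estimate.

## 5. Concluding remarks

This article has determined how the risk of local linear regression depends on the number of segments in its bandwidth function, for both data-chosen and nonrandom break points. The results concern orders of magnitude. Rule (1) is not claimed to improve on its pilot; its purpose is to show that the lower bounds are sharp.

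The proofs use Gaussian errors, equal spacing and the compact support of $K$. They also concern step functions, whereas Aue, Lee and Wang (2012) finish by interpolating linearly between segment midpoints. The upper bounds survive this last step with $3B$ segments: make the first and last point of each segment into segments of their own, and interpolation then changes nothing at the design points. The lower bounds are not proved for interpolated bandwidth functions, and the best exponent for them remains open.

## Appendix A: Persistence estimates

### A.1. Notation and elementary bounds

By rescaling the data we may take $\sigma=1$. Write $H=nh=e^s$. All $H\le1$ return the estimate $y_i$, so only $H\ge1$ need be considered.

If the window around $x_i$ lies within the design, symmetry shows that the estimation error is
$$e_i(H)=b_i(H)+\xi_i(H),\qquad \xi_i(H)=\sum_kw_k(H)\epsilon_{i+k},\qquad w_k(H)=\frac{K(k/H)}{\sum_rK(r/H)},$$
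where $b_i(H)=\sum_kw_k(H)\{f(x_{i+k})-f(x_i)\}$. The denominator of $w_k$ equals $H+O(1)$ and is comparable to $H$. The weights decrease in $|k|$, vanish for $|k|\ge H$, and satisfy
$$w_k+|\partial_sw_k|\le C/H,\qquad w_k\ge c/H\quad\text{for }|k|\le H/2.\tag{2}$$

Let $v_k=w_k-w_{k-1}$. Write $K(k/H)-K((k-1)/H)=H^{-1}\int_{k-1}^kK'(u/H)\,du$ and use the bounded variation of $K'$. For $H'=e^{s'}\ge1$ with $|s-s'|\le1$, this gives
$$\max_k|v_k|+\sum_k|v_{k+1}-v_k|\le CH^{-2},\qquad\sum_k|v_k(H)-v_k(H')|\le CH^{-1}|s-s'|.\tag{3}$$
Since $n^2=N^{5/2}$, (F1) and (2) imply that, for $H\le N$,
$$|b_i|+|\partial_sb_i|\le CH^2N^{-5/2},\qquad|b_{i+1}-b_i|+|\partial_s(b_{i+1}-b_i)|\le CH^{-3/2}.\tag{4}$$

Relabel the point under consideration as $0$, realize $\epsilon_k$ as $W((k-\frac12,k+\frac12])$, and put $Y(s)=e^{s/2}\xi_0(e^s)$ for $s\ge0$. Both $Y$ and $Z$ have the form $\int g_s\,dW$, where

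- $0\le g_s\le Ce^{-s/2}$, and $g_s$ vanishes outside $[-2e^s,2e^s]$;
- $g_s\ge ce^{-s/2}$ on $[-e^s/4,e^s/4]$;
- $\|g_s-g_t\|_2\le C|s-t|$.

Thus all their covariances and cross-covariances are comparable to $e^{-|s-t|/2}$. As $K$ is Lipschitz, $Y(s)-Z(s)$ has standard deviation at most $Ce^{-s}$.

We use Slepian's inequality and the following consequence of the Dudley and Borell inequalities (Adler and Taylor, 2007, Chapters 1 and 2). Suppose that the increments of a centered Gaussian process have standard deviation at most $\gamma|s-t|^\alpha$. Then its oscillation over an interval of length $\delta\le1$ has $L^q$ norm at most $C_{q,\alpha}\gamma\delta^\alpha$.

### A.2. Two lemmas

Let $S\subset[0,\infty)$ be a compact interval. Cut it into consecutive blocks $I_0,I_1,\dots$ of length one, the last possibly shorter, and put $|g|_*=\sum_j\sup_{I_j}|g|$.

**Lemma A.1.** *Let $X$ be $Y$ or $Z$, and let $b,b'\le1$ be continuous functions on $S$.*

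*(a) $P(X\ge b\text{ on }S)\le\exp(C|b-b'|_*)\,P(X\ge b'\text{ on }S)$.*

*(b) Let $(V_v)$ be a separable centered family, jointly Gaussian with $X$. For $q\ge1$,*
$$E\big[\sup_v|V_v|^q\,\big|\,X\ge b\text{ on }S\big]^{1/q}\le\big(E\sup_v|V_v|^q\big)^{1/q}+C\sup_v|\mathrm{Cov}(V_v,X(\cdot))|_*.$$

*The constants do not depend on $S$.*

*Proof.* By continuity it suffices to treat finitely many $V_v$ and finitely many values $X_i=X(s_i)$, each assigned to one block. Adding small independent normal variables to the $X_i$, and removing them in the limit, we may assume that their law is nondegenerate.

Let $\mathcal E=\{X_i\ge b_i\text{ for all }i\}$ and $F(b)=\log P(\mathcal E)$. The function $F$ is smooth, and it is concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Put $\mu_i=-\partial F/\partial b_i\ge0$. Gaussian integration by parts gives, for any centered variable $U$ jointly Gaussian with $X$,
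$$E[U\mid\mathcal E]=\sum_i\mathrm{Cov}(U,X_i)\,\mu_i.\tag{5}$$
We also use Theorem 1.1 of Hargé (2004): if a centered Gaussian vector $G$ is conditioned on a convex event $\mathcal E$, then
$$E\big[\phi(G-E[G\mid\mathcal E])\,\big|\,\mathcal E\big]\le E\phi(G)\quad\text{for every convex }\phi.\tag{6}$$

We claim that $\mu(I)=\sum_{s_i\in I}\mu_i\le C$ for every block $I$. By (5), $E[X_i\mid\mathcal E]\ge c\mu(I)$ on $I$. By (6), the largest deviation of the $X_i$ from these means on $I$ has conditional expectation at most a constant $C_1$.

Suppose that $c\mu(I)\ge2+2C_1$. Then, with conditional probability at least $1/2$, we have $X_i\ge b_i+1$ throughout $I$. Concavity yields
$$-\log2\le F(b+1_I)-F(b)\le-\mu(I).$$
So $\mu(I)$ is bounded in either case, which proves the claim.

Integrating the gradient of $F$ from $b$ to $b'$ now gives (a). The claim and (5) bound the conditional means of the $V_v$, and (6) bounds their fluctuations. This gives (b). □

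**Lemma A.2.** *The exponent $\theta$ exists and lies in $(0,1/2]$. Uniformly in $0\le s_0\le s_1$,*
$$P(Y\ge0\text{ on }[s_0,s_1])\asymp e^{-\theta(s_1-s_0)}.$$

*Proof.* Let $p(T)=P(Z\ge0\text{ on }[0,T])$. Slepian's inequality gives $p(T+T')\ge p(T)p(T')$, so $\theta$ exists and $p(T)\le e^{-\theta T}$. Since $K$ is nonincreasing on $[0,\infty)$, the correlation of $Z$ at lag $s$ is at least $e^{-|s|/2}$. Comparison with the Ornstein–Uhlenbeck process, whose exponent is $1/2$, gives $\theta\le1/2$.

For a reverse inequality, write $Z=Z^{\rm in}+Z^{\rm out}$, where $Z^{\rm in}$ uses the noise on $[-e^T,e^T]$. Then $Z=Z^{\rm in}$ on $[0,T]$, and
$$|Z^{\rm in}(s)|\le K(0)\,\Xi\,e^{-(s-T)/2},\qquad\Xi=e^{-T/2}\max_{r\le e^T}|W([-r,r])|.$$
By Lemma A.1(b), $\Xi$ has bounded expectation given that $Z\ge0$ on $[0,T+T']$. Markov's inequality and independence therefore give, for a constant $Q$,
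$$p(T+T')\le2p(T)\,P\{Z^{\rm out}(s)\ge-Qe^{-(s-T)/2}\text{ on }[T,T+T']\}.$$
Intersect the last event with the independent event $\{\Xi\le C\}$, which has probability at least $1/2$. Lemma A.1(a) then bounds the last probability by $Cp(T')$.

Thus $Cp$ is submultiplicative, and so $Cp(T)\ge e^{-\theta T}$. Ergodicity gives $p(T)\to0$, and hence $\theta>0$.

It remains to compare $Y$ with $Z$ on $S=[s_0,s_1]$. Let $\Delta=Y-Z$, and let $X$ be either process. For $s,s'\in I_j$, the standard deviation of $\Delta(s)-\Delta(s')$ is at most
$$C\min(e^{-j},|s-s'|)\le Ce^{-j/2}|s-s'|^{1/2}.$$
In the same way, $|\mathrm{Cov}(\Delta(s),X(t))|\le Ce^{-j/2}e^{-|s-t|/4}$. Lemma A.1(b) gives
$$E\big[\sup_{I_j}|\Delta|\,\big|\,X\ge0\text{ on }S\big]\le Ce^{-j/2}.$$
By Markov's inequality and a union bound, $|\Delta(s)|\le Qe^{-(s-s_0)/4}$ on $S$ with conditional probability at least $1/2$, for a large constant $Q$. If $X'$ denotes the other process, Lemma A.1(a) yields
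$$P(X\ge0\text{ on }S)\le2P\{X'(s)\ge-Qe^{-(s-s_0)/4}\text{ on }S\}\le CP(X'\ge0\text{ on }S).\qquad\square$$

## Appendix B: Proofs of the main results

A *cell* is a run of consecutive indices. Sections B.1 and B.2 bound the loss of the best single bandwidth on one cell, and Section B.3 assembles the cells. Put $a=2\theta/3$.

### B.1. Upper bounds for one cell

For a cell $A\subset(N,n-N]$ of length $L\le N$, let
$$D(A)=\min_{1\le H\le N}\sum_{i\in A}e_i(H)^2.$$

**Lemma B.1.** *Assume (F1). Then:*

*(i) $ED(A)^q\le C(L/N)^{q+a}$ for $q=1,3$;*

*(ii) $P\{D(A)>\nu\}\le C\nu^a\min(u^\theta,u^3)$ for all $\nu>0$, where $u=L/(\nu N)$;*

*(iii) $ED(A)\le CN^{-1-\theta}$ if $L=1$.*

*Proof.* Write $A=\{0,\dots,L-1\}$ and $D=D(A)$. Let $\mathcal N(H)$ be the event that $e_0$ has no zero on $[H,N]$. By (4) and continuity, it is contained in the union of the two events
$$\mathcal G_\pm(H)=\{\pm Y(s)\ge-C(e^s/N)^{5/2}\text{ on }[\log H,\log N]\}.$$
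By Lemmas A.1(a) and A.2, each has probability at most $C(H/N)^\theta$.

Fix $H_0\in[1,N]$. On $\mathcal N(H_0)$ use the bandwidth $N$. The covariance of $N^{1/2}\xi_i(N)$ with $Y(s)$ is at most $C(e^s/N)^{1/2}$. Thus (4), Lemma A.1(b) and Minkowski's inequality give
$$E[D^q;\mathcal N(H_0)]\le C(L/N)^q(H_0/N)^\theta.\tag{7}$$

Next put $H_j=\min(e^jH_0,N)$. On $\mathcal N(H_{j+1})\setminus\mathcal N(H_j)$, the function $e_0$ has a zero in $[H_j,H_{j+1}]$. Using that bandwidth and telescoping, we obtain $D\le L^3H_j^{-3}U_j^2$, where
$$U_j=\frac1L\sum_{k=0}^{L-2}\ \sup_{H_j\le H\le H_{j+1}}H_j^{3/2}\,|e_{k+1}(H)-e_k(H)|.$$
The bias contributes a bounded amount to each supremum, by (4). The noise part has bounded sixth moment, by (3), summation by parts and Doob's inequality. Its coefficients have absolute sum at most $CH_j^{1/2}$, so its covariance with $Y(s)$ is at most $C(H_j/e^s)^{1/2}$ in absolute value.

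Lemma A.1(b) therefore gives $E[U_j^6\mid\mathcal G_\pm(H_{j+1})]\le C$. The event $\mathcal N(N)$ has probability one, so summing the geometric series over $j$ yields
$$E[D^q;\mathcal N(H_0)^c]\le C(L/H_0)^{3q}(H_0/N)^\theta.\tag{8}$$

Taking $H_0=(L^2N)^{1/3}$ in (7) and (8) proves (i). For $u<1$, part (ii) follows from (i) with $q=3$ and Markov's inequality.

For $u\ge1$ we have $\nu\le1$. Take $H_0=L\nu^{-1/3}\ge1$, so that $(H_0/N)^\theta=\nu^au^\theta$. The bound is trivial if $H_0>N$. Otherwise it follows from (8) and
$$P(D>\nu)\le P\{\mathcal N(H_0)\}+\nu^{-1}E[D;\mathcal N(H_0)^c].$$
Finally, if $L=1$ then $D=0$ outside $\mathcal N(1)$, so (7) gives (iii). □

### B.2. Lower bounds for one cell

Assume (F2), with $f''\ge m$ after a change of sign if necessary. Let $J$ be the set of indices whose design points lie in the middle half of the interval in (F2). Then $\#J\ge\bar hn$, and all permitted windows around these points stay inside the interval. Hence, for $i\in J$ and some $\kappa>0$,
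$$b_i(H)\ge0\quad(1\le H\le n\bar h),\qquad b_i(H)\ge\kappa H^2N^{-5/2}\quad(4\le H\le n\bar h).\tag{9}$$
For a cell $A\subset J$ of length $L$, let
$$D^*(A)=\min_{1\le H\le n\bar h}\sum_{i\in A}e_i(H)^2.$$

**Lemma B.2.** *Assume (F1) and (F2).*

*(i) If $2\le L\le N$ and $(L/N)^3\le\nu\le L/N$, then $E\min\{D^*(A),\nu\}\ge c\nu\,(L\nu^{-1/3}/N)^\theta$.*

*(ii) If $L=1$, then $ED^*(A)\ge cN^{-1-\theta}$.*

*Proof.* We make the error at one point positive at all large bandwidths. We then show that two points are unlikely to have small errors together at any small bandwidth.

*Step 1: large bandwidths.* Let $H_0\in[1,N]$, $R=2H_0$ and $N'=\Lambda N$, where the constant $\Lambda\ge1$ is chosen below. Consider
$$\mathcal G=\{\xi_0(H)\ge N'^{-1/2}\text{ on }[H_0,N']\}.$$
In terms of $Y$ the barrier is $(e^s/N')^{1/2}\le1$. So Lemmas A.1(a) and A.2 give $P(\mathcal G)\ge c(H_0/N')^\theta$. Put
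$$V=\sup_{H\ge N'}N'^{1/2}|\xi_0(H)|,\qquad\Xi=R^{-1/2}\max_{r\le R}\Big|\sum_{|k|\le r}\epsilon_k\Big|.$$
Both have bounded expectation. The Gaussian variables inside them have covariances with $Y(s)$ at most $C(e^s/N')^{1/2}$ and $C(R/e^s)^{1/2}$, respectively. By Lemma A.1(b) there is a constant $Q$, not depending on $\Lambda$, such that $P(V\le Q,\ \Xi\le Q\mid\mathcal G)\ge1/2$.

Choose $\Lambda$ with $\kappa\Lambda^{5/2}\ge Q+1$. By (9), the event
$$\mathcal A=\{e_0(H)\ge N'^{-1/2}\text{ on }[H_0,n\bar h]\}$$
contains $\mathcal G\cap\{V\le Q\}$. Therefore
$$P(\mathcal A,\ \Xi\le Q)\ge c(H_0/N)^\theta.\tag{10}$$
The choice $H_0=1$ proves (ii).

*Step 2: separating the nearby errors.* Write $\xi_0=\xi^{\rm in}+\xi^{\rm out}$, where $\xi^{\rm in}$ uses the $\epsilon_k$ with $|k|\le R$. Summation by parts gives $|\xi^{\rm in}(H)|\le C_1\Xi R^{1/2}/H$. Define
$$\mathcal O=\{b_0(H)+\xi^{\rm out}(H)\ge N'^{-1/2}-C_1QR^{1/2}/H\text{ on }[H_0,n\bar h]\},$$
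$$\mathcal I=\{\xi^{\rm in}(H)\ge C_1QR^{1/2}/H\text{ on }[H_0,n\bar h]\}.$$
Then $\mathcal O\cap\mathcal I\subset\mathcal A$. Also $\mathcal O$ contains the event in (10), so $P(\mathcal O)\ge c(H_0/N)^\theta$.

We next show that $P(\mathcal I)\ge c_1>0$. The symmetric event $\{\Xi\le C\}$ has probability at least $1/2$. Translate it by adding $C_2R^{-1/2}$ to each $\epsilon_k$ with $|k|\le R$. By (2), this increases $\xi^{\rm in}(H)$ by at least $cC_2R^{1/2}/H$ for $H\ge H_0$. So the translate lies in $\mathcal I$ when $C_2$ is large. The translation vector has squared length at most $3C_2^2$, and hence the translate has probability at least $\frac12\exp(-3C_2^2/2)$.

*Step 3: small bandwidths.* For (i), take
$$H_0=L\nu^{-1/3}\in[L,N],\qquad t=\nu/L=L^2/H_0^3\le1/N,\qquad l=\lfloor L/2\rfloor.$$
For $0<\eta\le1/6$, let $\mathcal B$ be the event that $|e_0(H)|$ and $|e_l(H)|$ are both at most $\eta\sqrt t$ for some $H\in[1,H_0]$. We claim that
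$$P(\mathcal B)\le C\eta^{1/4}.\tag{11}$$

For an integer $0\le j\le\log H_0$ and $s\in[j,j+1]\cap[0,\log H_0]$, put
$$X_1(s)=e^{j/2}(e_l+e_0)(e^s),\qquad X_2(s)=e^{j/2}\max(1,e^j/l)\,(e_l-e_0)(e^s).$$
For fixed $s$ these variables are independent, since $\xi_0$ and $\xi_l$ have equal variances. By (2) and the nonnegativity of the weights, $\mathrm{Var}\,X_1(s)\ge c$.

For $0\le r<l$, the sequence $w_r,w_{r+l},\dots$ reaches zero in at most $\lceil H/l\rceil$ steps. The Cauchy–Schwarz inequality gives
$$\sum_k(w_k-w_{k+l})^2\ge\lceil H/l\rceil^{-1}\sum_{r=0}^{l-1}w_r^2\ge c\,\frac{\min(l,H)^2}{H^3}.$$
Thus $\mathrm{Var}\,X_2(s)\ge c$ as well, and $(X_1(s),X_2(s))$ has a bounded density.

By (2) and (4), the oscillation of $X_1$ over an interval of length $\delta\le1$ has $L^{16}$ norm at most $C\delta$. For $X_2$ the bound is $C\delta^{1/2}$. If $e^j<l$, this again follows from (2) and (4). If $e^j\ge l$, write $e_l-e_0$ as a sum of $l$ differences of neighbors, and use (4) together with the consequence
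$$\sum_k\{v_k(H)-v_k(H')\}^2\le CH^{-3}|s-s'|$$
of (3).

Cover the range of $s$ by at most $2/\delta$ intervals of length at most $\delta$. On any one of them, the two oscillations are at most $\delta^{7/8}$ and $\delta^{3/8}$, except with probability $C\delta^2$. Applying the density bound at the left endpoints, we obtain
$$P\{\max(|X_1(s)|,|X_2(s)|)\le\delta\text{ for some }s\}\le C\delta^{-1}(\delta^{7/8+3/8}+\delta^2)\le C\delta^{1/4}.$$
Now $\sqrt t\le3lH_0^{-3/2}$ and $\max(l,e^j)\le H_0$. So $\mathcal B$ implies that, for some $j$, the last event occurs with $\delta=6\eta(e^j/H_0)^{1/2}$. Summing over $j$ proves (11).

*Step 4: conclusion.* Fix $\eta$ so that $P(\mathcal B)\le c_1/2$. The event $\mathcal I\setminus\mathcal B$ depends only on the $\epsilon_k$ with $|k|\le R$, so it is independent of $\mathcal O$. It follows that, with probability at least $c(H_0/N)^\theta$,
$$\min_{1\le H\le n\bar h}\{e_0(H)^2+e_l(H)^2\}\ge\min(\eta^2t,1/N')\ge c_2t,$$
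where we may take $c_2\le1$.

The cell contains $l\ge L/3$ disjoint pairs at distance $l$, and the same bound holds for each. Since $c_2tl\le\nu$, the variable $\min\{D^*(A),\nu\}$ is at least $c_2t$ times the number of pairs for which the last display holds. Taking expectations proves (i). □

### B.3. Establishing Theorems 3.1–3.3

We use the standard fact that, under (F1), the bandwidth $H=N$ has mean squared error at most $C/N$ at every design point, including those near the boundary (Tsybakov, 2009, Section 1.6.1). Define
$$\beta(\nu)=B_1\nu^{a-1}\min(1,\nu N)^{1-\theta},\qquad\nu>0.$$
This is a continuous decreasing function made up of two powers, with $\beta(1)=B_1$ and $\beta(1/N)=B_2$. Let $\nu_B$ solve $\beta(\nu_B)=B$. Direct substitution shows that
$$\psi_n(B)=\max(B\nu_B/n,\ N^{-1-\theta})\qquad\text{for }B\ge B_1.\tag{12}$$
Changing $B$ by a bounded factor changes $\nu_B$ and $\psi_n(B)$ by bounded factors.

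*Proof of Theorem 3.1, upper bound.* If $B\le8B_1$, use the single bandwidth $N$.

Otherwise, tile as much of $(N,n-N]$ as possible by consecutive *top cells*, whose length is the power of two in $(N/2,N]$. There are at most $2B_1$ of them. The $O(N)$ remaining points form two boundary segments. Give these the bandwidth $N$, so that their expected sum of squared errors is $O(1)$.

Given $\nu>0$, repeatedly halve every cell that has length at least two and $D>\nu$. This is the adaptive subdivision of Birman and Solomjak (1967). Give each final cell its minimizing bandwidth. Let $\Gamma(\nu)$ count all dyadic subcells of the top cells that have length at least two and $D>\nu$. The construction uses at most $B/2+\Gamma(\nu)$ segments.

In the following sums, $L\ge2$ runs over the dyadic lengths and $u=L/(\nu N)$. By Lemma B.1(ii),
$$E\Gamma(\nu)\le CB_1\nu^{a-1}\sum_L\min(u^{\theta-1},u^2)\le C\beta(\nu).$$
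By Minkowski's inequality, the contribution of one top cell to $\Gamma(\nu)$ has $L^2$ norm at most
$$C\nu^{a/2-1}\sum_L\min(u^{\theta/2-1},u^{1/2})\le C\nu^{a/2-1}\min(1,\nu N)^{1-\theta/2}.$$
Contributions from top cells more than five positions apart are independent. Hence $\mathrm{Var}\,\Gamma(\nu)\le C\beta(\nu)/\nu$.

Choose $\nu_0\asymp\nu_B$ such that $E\Gamma(\nu)\le B/4$ for all $\nu\ge\nu_0$. Put $\nu_k=2^k\nu_0$, and let $\nu^*$ be the first $\nu_k$ with $\Gamma(\nu_k)\le B/2$. By Chebyshev's inequality and the geometric decay of $\beta(\nu_k)$,
$$E\nu^*\le\nu_0+\sum_{k\ge0}\nu_{k+1}P\{\Gamma(\nu_k)>B/2\}\le\nu_0+\frac C{B^2}\sum_{k\ge0}\beta(\nu_k)\le\nu_0+\frac CB.$$

The construction at level $\nu^*$ belongs to $\mathcal H_B$. Each of its final cells either has $D\le\nu^*$ or is a single point. Applying Lemma B.1(iii) to all single points gives
$$nR_n(B)\le B\,E\nu^*+CnN^{-1-\theta}+C\le C(B\nu_B+nN^{-1-\theta}+1).$$
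The upper bound follows from (12).

*Lower bound.* Lemma B.2(ii) gives $R_n(B)\ge cN^{-1-\theta}$ for every $B$. By monotonicity, it remains to treat $B_1\le B\le B_3$.

For $8N^{-3}\le\nu\le1/4$, set $L=\max(2,\lceil\nu N\rceil)$. This pair satisfies the conditions of Lemma B.2(i). Place at least $cn/L$ disjoint cells of length $L$ in $J$. For any $\boldsymbol h\in\mathcal H_B$, at most $B$ of them contain a change of bandwidth, and each of the others has loss at least $D^*(A)$. Therefore
$$n\,\mathrm{MSE}(\boldsymbol h)+\nu B\ge\sum_A\min\{D^*(A),\nu\}.$$
Taking the infimum and then expectations, we get from Lemma B.2(i) that
$$nR_n(B)+\nu B\ge c_0\nu\beta(\nu).$$

Choose $\nu$ with $c_0\beta(\nu)=2B$. After decreasing $c_0$ if necessary, $B\ge B_1$ ensures that $\nu\le1/4$. Moreover, $\nu\asymp\nu_B\ge N^{-3/(3-\theta)}$, so $\nu\ge8N^{-3}$ for large $n$. Thus $nR_n(B)\ge\nu B\ge cB\nu_B$, and (12) completes the proof. □

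*Proof of Theorem 3.2.* For the upper bound, the single bandwidth $N$ suffices if $B\le8B_1$. Otherwise use two boundary segments as above. Divide $(N,n-N]$ into at most $B-2$ cells of length at most $\lceil n/(B-2)\rceil\le N$. By Lemma B.1(i), the expected sum of squared errors is at most $CB_1(B_1/B)^a+C$.

For the lower bound, let $L=\lfloor\#J/(2B)\rfloor$, so that $2\le L\le N$ and $L\asymp n/B$. Place $2B$ disjoint cells of this length in $J$. For any nonrandom partition into at most $B$ segments, a nonrandom collection of at least $B$ of these cells contains no break point. Lemma B.2(i) with $\nu=L/N$ gives
$$nR_n^0(B)\ge cB(L/N)^{1+a}\ge cn\psi_n^0(B).\qquad\square$$

*Proof of Theorem 3.3.* The minimax risk is at least $r_n$. It is also at least $c\psi_n(B)$, by Theorem 3.1 applied to a member of $\mathcal F$ that satisfies (F2).

Conversely, let $\|\cdot\|_n$ be the root mean square over the design. For rule (1) and any $\boldsymbol h\in\mathcal H_B$,
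$$\|\hat f_{\hat{\boldsymbol h}}-f\|_n\le\|\hat f_{\boldsymbol h}-\tilde f\|_n+\|\tilde f-f\|_n\le\|\hat f_{\boldsymbol h}-f\|_n+2\|\tilde f-f\|_n.$$
Its risk is therefore at most $2R_n(B)+8E\|\tilde f-f\|_n^2$, and Theorem 3.1 applies. For fixed partitions, restrict (1) to the partition in Theorem 3.2 and argue in the same way. □

### B.4. The examples

For the triangular kernel, $Z(s)=e^{-3s/2}G(e^s)$, where $G(\tau)=\int_0^\tau W([-r,r])\,dr$ is a multiple of integrated Brownian motion. Sinai (1992) proved that
$$g(\tau)=P(G\ge-1\text{ on }[0,\tau])\asymp\tau^{-1/4}\qquad(\tau\to\infty).$$
Lemma A.1(a) gives $g(e^T)\le Cp(T)$, and Slepian's inequality gives $g(e^T)\ge g(1)p(T)$. Hence $\theta=1/4$.

*Proof of Corollary 4.1.* In this proof constants may also depend on $\delta$ and $B^0$. The class $\mathcal Q$ satisfies (F1) with a common constant and contains a strongly convex curve. By Theorem 3.3 it suffices to show that $r_n\asymp1/n$. Varying $a_0$ alone gives $r_n\ge c/n$.

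Let $\vartheta$ collect the parameters, which range over a compact set. On a neighborhood of this set, the map $\vartheta\mapsto f_\vartheta\in L^2[0,1]$ is continuously differentiable and injective. Its derivative is injective because the functions $1,x,x^2,(x-\lambda_j)_+^2,(x-\lambda_j)_+$ are linearly independent. By compactness,
$$\|f_\vartheta-f_{\vartheta'}\|_2\asymp|\vartheta-\vartheta'|.$$
The difference $f_\vartheta-f_{\vartheta'}$ and its derivative are uniformly bounded by $C|\vartheta-\vartheta'|$. So the same equivalence holds in $\|\cdot\|_n$ for large $n$.

For the least squares estimate $\hat\vartheta$, summation by parts now gives
$$c|\hat\vartheta-\vartheta|^2\le\|f_{\hat\vartheta}-f_\vartheta\|_n^2\le\frac2n\sum_i\epsilon_i(f_{\hat\vartheta}-f_\vartheta)(x_i)\le\frac Cn|\hat\vartheta-\vartheta|\max_{k\le n}\Big|\sum_{i\le k}\epsilon_i\Big|.$$
Doob's inequality yields $E\|f_{\hat\vartheta}-f_\vartheta\|_n^2\le C/n$, uniformly over $\mathcal Q$. □
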